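\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Curvature Aligned Simplex Gradient]{Curvature Aligned Simplex Gradient:\\
Optimality by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy of a simplex gradient depends on where the function is sampled.
Lengyel, Parpas, Kantas and Jennings found a sample set that minimizes a
second-order model of the mean squared error when the dimension is a power of
two. This note gives a short, self-contained proof of their theorem. Given any
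sample set, we write down a curvature aligned one of the same spectral norm
whose approximation error and noise error are both no larger. This comparison
replaces the Lagrange multiplier analysis on the orthogonal group and the study
of its critical points. It applies in every dimension that admits a Hadamard
matrix.
\end{abstract}

\maketitle

\section{Introduction}

In sensitivity analysis and derivative free optimization, gradients often have
to be estimated from a few noisy function values. The simplex gradient does so
by affine interpolation at $d+1$ points of $\mathbb{R}^d$. Spreading the points
apart reduces the effect of noise, but exposes the estimate to the curvature of
the function.

Lengyel, Parpas, Kantas and Jennings \cite[Theorem 6]{LPKJ} determined the best
compromise for a known Hessian, and named the resulting estimator the curvature
aligned simplex gradient (CASG). Their theorem reduces a non-convex problem
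over $d\times d$ matrices to a problem in $d$ scalars. We show that this
reduction can be carried out on each matrix separately, without any optimality
conditions.

\subsection{Related Works}
The only earlier proof we know of is the one in \cite{LPKJ}, which uses four
propositions and five lemmas. It writes the difference matrix as $U\Sigma V^T$,
bounds the objective from below independently of $V$, minimizes the bound, and
attains it with a Hadamard matrix. Most of the work lies in the minimization
\cite[Appendix A.2.2]{LPKJ}. There, Lagrange multipliers are used to classify
the critical points in $U$ of a trace and of its square. A case analysis and an
argument by contradiction then determine the sign of the trace at an optimum.

We keep the initial bound and the Hadamard computation
\cite[Propositions 8 and 10]{LPKJ}, and reprove each in a few lines. The idea
of enlarging singular values until the trace vanishes also comes from
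\cite{LPKJ}, where it is applied to a selected set of indices at a supposed
optimum. Here it becomes a straight-line move towards a constant vector, which
is available for every matrix.

Our other ingredient, inequality \eqref{eq:sort}, is the classical symmetric
form of von Neumann's trace inequality \cite{vN,Richter,Mirsky}. We include its
proof, which combines the doubly stochastic weights used in \cite{HW} with the
standard dual variables for monotone matching on a line.

Kleywegt, Milz, Singh and Xie \cite{KMSX} have recently solved a related design
problem by proving an eigenvalue bound and constructing a design that attains
it. Their objective has no Hessian-dependent term, and we do not use their
results.

\subsection{Contributions}
\begin{itemize}
\item We prove \cite[Theorem 6]{LPKJ} in full (Theorem \ref{thm:main}). The
tools are the spectral theorem and the Cauchy--Schwarz inequality. No derivative
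is taken, and repeated eigenvalues, indefinite Hessians and zero trace need no
separate treatment.
\item The proof compares the two errors individually
(Proposition \ref{prop:compare}). Hence curvature aligned sample sets suffice
for any criterion that is non-decreasing in both errors.
\end{itemize}

\subsection{Outline}
Sections \ref{sec:setup} and \ref{sec:objective} recall the estimator and the
objective. Section \ref{sec:main} states the theorem and deduces it from two
propositions, which are proved in Appendix \ref{app:proofs}.

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm
of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The invertible real
$d\times d$ matrices form $GL_d$. The all-ones vector is $\one$, and $e_k$ is
the $k$th standard basis vector. For a vector $\lambda$, its largest entry is
$\lambda_{\max}$, and $\lambda\succ0$ means that all entries are positive.
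Finally, $M_k$ denotes any orthogonal matrix with entries $\pm1/\sqrt d$ whose
$k$th column is $\one/\sqrt d$.

\section{Problem Statement and Set-Up}\label{sec:setup}

To estimate $\nabla f(x_0)$, we observe $y_j=f(x_j)+\epsilon_j$ for
$0\le j\le d$, where the $\epsilon_j$ are independent with mean zero and
variance $\sigma^2$. The \textbf{difference matrix} $S$ has columns
$s_j=x_j-x_0$, $1\le j\le d$. If $S\in GL_d$, the \textbf{simplex gradient} is
$S^{-T}(y_j-y_0)_{1\le j\le d}$. When $f$ is quadratic with Hessian $H$, this
estimate differs from $\nabla f(x_0)$ by
\[
  S^{-T}\Big(\tfrac12 q+(\epsilon_1,\dots,\epsilon_d)^T-\epsilon_0\one\Big),
  \qquad q=(s_1^THs_1,\dots,s_d^THs_d)^T.
\]

\section{Optimization Problem for Optimal Sample Set}\label{sec:objective}

The expected squared norm of this difference is the objective of \cite{LPKJ}.
A bound $h$ on the size of $S$ keeps the points in a region where a quadratic
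model is trusted.

\begin{definition}\label{def:objective}
The approximation error and the noise error of $S\in GL_d$ are
\[
  \mathbf{AE}(S)=\tfrac14\|S^{-T}q\|_2^2,\qquad
  \mathbf{NE}(S)=\sigma^2\|S^{-1}\|_F^2+\sigma^2\|S^{-T}\one\|_2^2.
\]
Set $l(S)=\mathbf{AE}(S)+\mathbf{NE}(S)$ if $S\in GL_d$ and $\|S\|_2\le h$, and
$l(S)=\infty$ for all other $S\in\mathbb{R}^{d\times d}$.
\end{definition}

\section{Curvature Aligned Simplex Gradient}\label{sec:main}

Replacing $H$ by $-H$ does not change $l$, so the trace condition in our first
assumption costs no generality.

\begin{assumption}\label{as:H}
We have $\sigma,h>0$ and $H=R\diag(D_1,\dots,D_d)R^T$, where $R$ is orthogonal,
$D_1\le\dots\le D_d$ and $\tr H\ge0$.
\end{assumption}

\begin{assumption}\label{as:d}
There is an orthogonal $d\times d$ matrix with entries $\pm1/\sqrt d$.
\end{assumption}

Changing the signs of rows of such a matrix gives an $M_k$ for any $k$.
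Assumption \ref{as:d} covers the case of \cite{LPKJ}, where $d$ is a power of
two, by Sylvester's construction: take Kronecker powers of
$\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

\begin{theorem}[{\cite[Theorem 6]{LPKJ}}]\label{thm:main}
Under Assumptions \ref{as:H} and \ref{as:d}, the function
\begin{equation}\label{eq:reduced}
  \frac{\big(\sum_{i=1}^d D_i\Sigma_i^2\big)^2}{4d\,\Sigma_{\max}^2}
  +\sigma^2\sum_{i=1}^d\frac1{\Sigma_i^2}+\frac{\sigma^2d}{\Sigma_{\max}^2}
\end{equation}
attains its minimum over the matrices $\Sigma=\diag(\Sigma_1,\dots,\Sigma_d)$
with $0<\Sigma_i\le h$. Let $\Sigma^*$ be any minimizer and $k$ any index with
$\Sigma^*_k=\Sigma^*_{\max}$. Then
\[
  S^*=R\,\Sigma^*M_k^T
\]
is a global minimizer of $l$, and $l(S^*)$ is the minimum of
\eqref{eq:reduced}.
\end{theorem}

\begin{remark}
We have corrected three misprints in \cite{LPKJ}, each in the way that the
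proofs there require. The norm of $S^{-1}$ in $\mathbf{NE}$ is the Frobenius
norm, the second sum in \eqref{eq:reduced} starts at $i=1$, and it is the $k$th
column of $M_k$ that is constant.
\end{remark}

\begin{remark}
We say ``any minimizer'' because $\Sigma^*$ need not be unique. Take $d=h=2$,
$H=I$ and $\sigma=1$. At $\Sigma^2=xI$ the value of \eqref{eq:reduced} is
$x/2+4/x\ge2\sqrt2$, while at $\Sigma^2=\diag(4,2)$ it is $19/8<2\sqrt2$. So a
minimizer has distinct entries, and exchanging them gives another.
\end{remark}

\subsection{Intuition}
The quantity that governs the approximation error is $t=\tr(HSS^T)$. For given
singular values, $t$ is smallest when the largest of them is paired with the
lowest curvature, the next largest with the next lowest, and so on. This
pairing may overshoot, since we want $|t|$ to be small. If it makes the trace
negative, we raise all singular values towards the largest one. Once they are
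equal, the trace is a positive multiple of $\tr H\ge0$, so it reaches zero on
the way. Meanwhile the noise term only improves.

\subsection{Proof of Theorem \ref{thm:main}}
For $\lambda\succ0$, put $a(\lambda)=\sum_iD_i\lambda_i$ and
\[
  A(\lambda)=\frac{a(\lambda)^2}{4d\,\lambda_{\max}},\qquad
  N(\lambda)=\sigma^2\sum_{i=1}^d\frac1{\lambda_i}
             +\frac{\sigma^2d}{\lambda_{\max}}.
\]
With $\lambda_i=\Sigma_i^2$, the function \eqref{eq:reduced} is
$A(\lambda)+N(\lambda)$. The first proposition says that every difference
matrix is matched or beaten by some $\lambda$. The second says that every
$\lambda$ is realized by a difference matrix.

\begin{proposition}\label{prop:compare}
Let Assumption \ref{as:H} hold. For every $S\in GL_d$ there is $\lambda\succ0$
with
\[
  \lambda_{\max}=\|S\|_2^2,\qquad
  A(\lambda)\le\mathbf{AE}(S),\qquad N(\lambda)\le\mathbf{NE}(S).
\]
\end{proposition}

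\begin{proposition}\label{prop:realize}
Let Assumptions \ref{as:H} and \ref{as:d} hold. Let $\lambda\succ0$,
$\lambda_k=\lambda_{\max}$ and
$\Sigma=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$. Then $S=R\Sigma M_k^T$
satisfies
\[
  \lambda_{\max}=\|S\|_2^2,\qquad
  A(\lambda)=\mathbf{AE}(S),\qquad N(\lambda)=\mathbf{NE}(S).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $(0,h^2]^d$ the function $A+N$ is continuous and at least
$\sigma^2/\lambda_i$ for each $i$. Its sublevel sets are therefore compact, so
it attains its minimum. Let $\lambda^*$ be any minimizer, and let $S^*$ be the
corresponding matrix. If $l(S)<\infty$, the vector $\lambda$ of
Proposition \ref{prop:compare} lies in $(0,h^2]^d$. Together with
Proposition \ref{prop:realize}, this gives
\[
  l(S)\ge A(\lambda)+N(\lambda)\ge A(\lambda^*)+N(\lambda^*)=l(S^*).\qedhere
\]
\end{proof}

\section{Conclusion}

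The optimality of CASG follows from two operations on the singular values of an
arbitrary difference matrix: sort them against the curvatures, and raise them
if the resulting trace is negative. Neither operation involves $\sigma$ or $h$,
and neither restricts the dimension. The minimum of \eqref{eq:reduced} is thus
a lower bound on $l$ for every $d$, and the Hadamard matrix serves only to
attain it.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:compare}}
\begin{proof}
Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $SS^T$, with orthonormal
eigenvectors $u_1,\dots,u_d$. Then $\mu_1=\|S\|_2^2$ and
$\|S^{-1}\|_F^2=\sum_j1/\mu_j$. Put $t=\one^Tq=\tr(HSS^T)$. Every vector $x$
satisfies $\|S^{-T}x\|_2^2\ge\|x\|_2^2/\mu_1\ge(\one^Tx)^2/(d\mu_1)$, the
second step by Cauchy--Schwarz. Taking $x=q$ and $x=\one$ gives
\begin{equation}\label{eq:bound}
  \mathbf{AE}(S)\ge\frac{t^2}{4d\mu_1},\qquad \mathbf{NE}(S)\ge N(\mu).
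\end{equation}

\emph{Sorting.} Let $r_i$ be the $i$th column of $R$. The weights
$w_{ij}=(r_i^Tu_j)^2$ sum to one along each row and each column, since both
bases are orthonormal. Put $c_j=\sum_{m<j}D_m(\mu_{m+1}-\mu_m)$. For fixed $i$,
the sequence $j\mapsto D_i\mu_j-c_j$ has increments
$(D_i-D_j)(\mu_{j+1}-\mu_j)$, which are non-positive for $j<i$ and non-negative
for $j\ge i$. It is therefore smallest at $j=i$, and so
\begin{equation}\label{eq:sort}
  t=\sum_{i,j}w_{ij}D_i\mu_j
  \ge\sum_{i,j}w_{ij}\,(D_i\mu_i-c_i+c_j)=a(\mu).
\end{equation}

\emph{Raising.} Let $\lambda=(1-\theta)\mu+\theta\mu_1\one$, where $\theta$ is
the least number in $[0,1]$ for which $a(\lambda)\ge0$. It exists because
$a(\lambda)$ is affine in $\theta$ and equals $\mu_1\tr H\ge0$ at $\theta=1$.
By this choice and \eqref{eq:sort},
\[
  0\le a(\lambda)=\max\{a(\mu),0\}\le|t|.
\]
Moreover $\lambda_{\max}=\mu_1$, and $\lambda_i\ge\mu_i$ for all $i$. Hence
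$A(\lambda)\le t^2/(4d\mu_1)$ and $N(\lambda)\le N(\mu)$, and \eqref{eq:bound}
completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:realize}}
\begin{proof}
Since $R$ and $M_k$ are orthogonal, $\|S\|_2^2=\lambda_{\max}$ and
$\|S^{-1}\|_F^2=\sum_i1/\lambda_i$. From $S^{-T}=R\Sigma^{-1}M_k^T$ and
$M_k^T\one=\sqrt d\,e_k$ we get $\|S^{-T}\one\|_2^2=d/\lambda_{\max}$. Thus
$\mathbf{NE}(S)=N(\lambda)$. Finally,
$q_j=\sum_iD_i\lambda_i(M_k)_{ji}^2=a(\lambda)/d$ for every $j$, so
\[
  \mathbf{AE}(S)=\frac{a(\lambda)^2}{4d^2}\,\|S^{-T}\one\|_2^2=A(\lambda).
  \qedhere
\]
\end{proof}

\end{document}
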